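# Infinite-Server Bounds on Multiserver-Job Throughput, with Application to Duration Variability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the M/G/1 queue under first-come first-served (FCFS) service, more variable job durations can only increase mean response time. For multiserver jobs (MSJ) under FCFS, Grosof, Hong, Harchol-Balter and Scheller-Wolf found an analog of the Pollaczek–Khinchine formula. It involves two quantities of the saturated system: the throughput $\lambda^*$ and a relative-completions factor $1+\Delta(Y_d)$. We ask whether variability can improve these quantities, and by how much. Jobs are i.i.d. with finite mean duration, and "more variable" means larger in the convex order, given the server need.

We construct phase-type workloads in which added variability multiplies $\lambda^*$ by nearly 2 and divides $1+\Delta(Y_d)$ by an arbitrarily large factor. We also prove that added variability never multiplies $\lambda^*$ by more than $3+2\sqrt2$, for any number of servers and any workload.

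The upper bound comes from a technique we call BLocking in the Infinite-Server system (BLIS). It gives an explicit formula that determines $\lambda^*$ within a factor $1+\sqrt2$ for every joint distribution of server need and duration.

When durations are independent of server needs, we show that constant durations give at least the throughput of exponential durations with the same mean. The relative loss is exactly a least-squares distance from work conservation. Even in this case, constant durations need not be optimal.

## 1. Introduction

A familiar lesson of queueing theory is that variability hurts. By the Pollaczek–Khinchine formula, spreading out the durations in an M/G/1/FCFS queue leaves the stability region unchanged and raises mean response time. This paper asks how much of that lesson survives when jobs occupy several servers.

**Multiserver jobs:** In the MSJ model, each job holds some number of the $k$ servers, its *server need*, for its whole duration. Under FCFS, a job that does not fit holds up everything behind it. Servers can then sit idle despite a long queue, so even the stability threshold $\lambda^*$ depends on the shape of the duration distributions.

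**Response time under FCFS:** For Poisson arrivals and phase-type durations, the RESET and MARC techniques of Grosof et al. [1, Theorem 4.2] give
$$
\mathbb E[T]=\frac1{\lambda^*}\,\frac{1+\Delta(Y_d)}{1-\lambda/\lambda^*}+O_\lambda(1). \tag{1}
$$
They liken the numerator to the variability term of the M/G/1 formula. This suggests a question: *if durations become more variable, must both $\lambda^*$ and $1+\Delta(Y_d)$ get worse? If not, how much better can they get?*

**Why the question is hard:** The usual proof that variability hurts rests on convexity. Here a job's start time is an order statistic of earlier completion times, which is neither convex nor concave in the durations. Nor can we read the answer from a formula. Outside a few special families, $\lambda^*$ is available only as a limit, or by solving a Markov chain that may be exponentially large.

**Variability can help:** We give phase-type workloads in which added variability nearly doubles $\lambda^*$ and shrinks $1+\Delta(Y_d)$ by any desired factor (Theorem 4.3).

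**The throughput gain is bounded:** For i.i.d. jobs with finite mean duration, added variability multiplies $\lambda^*$ by at most $3+2\sqrt2<5.83$ (Theorem 4.2). The best constant therefore lies between $2$ and $3+2\sqrt2$. We do not determine it.

**Proof structure:** The BLIS technique serves the jobs in an M/G/∞ queue and measures the fraction of time $\beta(\lambda)$ at which that queue violates the FCFS rule for $k$ servers. Two sample-path arguments bound $\lambda^*$ above and below in terms of $\beta$ (Theorem 4.1). Unlike $\lambda^*$, the function $\beta$ is explicit and is monotone in the convex order.

**Durations independent of needs:** In this classical setting we prove an exact identity comparing constant and exponential durations (Theorem 4.4). Constant durations are strictly better, unless every saturated state has the same number of jobs in service. A seven-server example shows that other distributions can still beat constant durations (Theorem 4.5).

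The rest of the paper proceeds as follows:

- Section 2 reviews earlier work.
- Section 3 defines the systems we use.
- Section 4 states the results and works an example.
- Section 5 proves the infinite-server bounds and the limit on the throughput gain.
- Section 6 constructs workloads in which variability helps.
- Section 7 treats durations that are independent of needs.
- Section 8 extends BLIS to general packing constraints.

## 2. Prior work

### 2.1 Stability of the MSJ FCFS system

The saturation rule [2] identifies the stability threshold with the saturated throughput. Baccelli et al. [3] verify this for MSJ FCFS with general durations. They express $\lambda^*$ as a subadditive limit and estimate it by simulation.

Formulas for $\lambda^*$ are known in special families:

- a single exponential duration distribution [4, 5];
- two exponential classes [6];
- two classes with Cox-2 durations [7];
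- one small class and one whole-system class, with infinitely many servers [8];
- a single constant duration, where the saturated system is Next Fit bin packing [9, 10].

For general workloads with need $X\le x_{\max}$ and duration $S$, counting busy servers gives
$$(k-x_{\max}+1)/\mathbb E[XS]\le\lambda^*\le k/\mathbb E[XS].$$
The two sides can differ by a factor of $k$. To our knowledge, Theorem 4.1 is the first explicit formula that is accurate within a universal constant.

### 2.2 Response time

Grosof and Ayhan [11] find the growth rates of both quantities in (1) when needs are $1$ or $k$ and durations are exponential. Many-server limits are studied in [12, 13]. In those regimes the load leaves enough spare capacity to absorb the largest possible waste.

### 2.3 The effect of variability

Olliaro et al. [14] study variable MSJ workloads through simple analytical models and simulation. In [6], waste is observed to depend non-monotonically on the service rates. We know of no earlier bound on the benefit of variability in this model.

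In max-plus linear systems, convexity implies that variability cannot increase throughput [15]. In the GI/G/$k$ queue, examples of Wolff and Ross show that waiting times need not respect the convex order; see Whitt [16]. There, however, the stability threshold depends only on means.

### 2.4 Tools

Comparison with an infinite-server queue is a standard device. What is new here is the event we measure, which also involves jobs that have already left that queue. We use PASTA [17] and standard facts about Poisson processes [18]. Lemma 6.1 is the usual martingale computation of an asymptotic variance. Lemma 7.1 is a stationary relative of Fisher's theorem that Next Fit uses equally many bins on a list and its reverse [19].

## 3. Model

### 3.1 Multiserver-job model

There are $k$ servers. A *workload* is the distribution of a pair $(X,S)$, with server need $X\in\{1,\dots,k\}$ and duration $S\ge0$, where $0<\mathbb E[S]<\infty$. Jobs $(X_j,S_j)$ are i.i.d. and arrive as a Poisson($\lambda$) process. They are served FCFS with head-of-line blocking. A job of duration zero must still wait until its servers are free.

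### 3.2 Saturated system

A *schedule* for a list of jobs is a sequence of start times $0\le s_1\le s_2\le\cdots$ such that, for every $j$,
$$
X_j+\sum_{i<j}X_i\,\mathbf 1\{s_i+S_i>s_j\}\le k. \tag{2}
$$
In the saturated system all jobs are present at time $t_0=0$. Job $j$ starts at the earliest time $t_j\ge t_{j-1}$ allowed by (2). The *makespan* of a finite list $A$ is $M(A)=\max_j(t_j+S_j)$, and $M_n$ is the makespan of the first $n$ jobs.

**Lemma 3.1.**

1. Every schedule satisfies $s_j\ge t_j$ for all $j$.
2. Changing one duration by $\delta$ changes the makespan by at most $|\delta|$.
3. If $R$ is the largest duration in $A$, then the concatenated list $AB$ satisfies $M(A)+M(B)-R\le M(AB)\le M(A)+M(B)$.

*Proof deferred to Appendix A.*

By the subadditive ergodic theorem, $M_n/n$ converges almost surely and in $L^1$ to a constant $\gamma\ge\mathbb E[XS]/k>0$. So does $t_n/n$, because $0\le M_n-t_n\le\max_{j\le n}S_j$. The saturated throughput is $\lambda^*=1/\gamma$. It is the stability threshold of the open system [3, Theorem 5.1].

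### 3.3 Relative completions

With positive phase-type durations, the first $k$ unfinished jobs of the saturated system form a finite Markov chain. It has a single recurrent class, since from any state all $k$ jobs can be replaced by fresh jobs of one fixed type.

Following [1], let $Y$ be the time-average state and $Y_d$ the state just after a typical completion. Let $C(t)$ count completions. The relative completions of state $y$ are
$$\Delta(y)=\lim_{t\to\infty}\big(\mathbb E_y[C(t)]-\lambda^*t\big),$$
and $\Delta(Y_d)$ denotes the mean of $\Delta$ under the law of $Y_d$.

### 3.4 Variability

Consider two workloads with the same need distribution. We write $S\preceq S'$ if
$$\mathbb E[f(S)\mid X=x]\le\mathbb E[f(S')\mid X=x]$$
for every need $x$ and every convex $f$. In particular, each need has the same mean duration in both workloads. Primes mark quantities of the more variable workload.

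### 3.5 Infinite-server system

Let jobs arrive at the points $a_j$ of a Poisson($\lambda$) process on the whole real line, and start at once. Job $j$ is *alive* during $[a_j,a_j+S_j)$.

**Definition 3.2.** A job $j$ with $a_j\le t$ is *blocked at time $t$* if
$$
X_j+\sum_{i:\,a_i<a_j}X_i\,\mathbf 1\{a_i+S_i>t\}>k.
$$
Let $\beta(\lambda)$ be the probability that some job is blocked at time $0$.

A blocked job need not be alive. Being blocked means that FCFS could not yet have started the job, given the older jobs that are still running.

## 4. Results

For each need $x$, define
$$
m_x(u)=\mathbb E[(S-u)^+;\,X=x],\qquad \bar m_x(u)=\mathbb E[(u-S)^+;\,X=x].
$$
Let $\Pi_1,\dots,\Pi_k$ be independent unit-rate Poisson counting processes, and set
$$
L(u)=\sum_x x\,\Pi_x\big(\lambda m_x(u)\big),\qquad W_x=\inf\{u\ge0: L(u)\le k-x\}.
$$

**Theorem 4.1 (Infinite-server bounds).** For every $k$, every workload and every $\lambda>0$,
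$$
\beta(\lambda)=1-\mathbb E\Big[\mathbf 1\{L(0)\le k\}\exp\Big(-\lambda\sum_x\bar m_x(W_x)\Big)\Big], \tag{3}
$$
and
$$
\lambda\,\frac{1-\beta(\lambda)}{1+\beta(\lambda)}\le\lambda^*\le\frac{\lambda}{\beta(\lambda)}. \tag{4}
$$
Consequently, $\lambda_0=\sup\{\lambda:\beta(\lambda)\le\sqrt2-1\}$ satisfies
$$
\frac{\lambda_0}{1+\sqrt2}\le\lambda^*\le(1+\sqrt2)\,\lambda_0 .
$$

Formula (3) is one expectation of a $[0,1]$-valued function of Poisson points, with no balance equations to solve. The bounds (4) also become exact asymptotically along any sequence of workloads in which $\beta$ has a sharp threshold.

Durations enter (3) only through expectations of convex functions. This yields our main comparison.

**Theorem 4.2 (The throughput gain is bounded).** For every $k$ and all workloads $S\preceq S'$, we have $\beta(\lambda)\le\beta'(\lambda)$ for all $\lambda$, and
$$
\lambda^{*\prime}\le(3+2\sqrt2)\,\lambda^* .
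$$

There is no such limit on the harm that variability can do. Let a job need all $k$ servers with probability $1/k$ and one server otherwise. With $Exp(1)$ durations, $\lambda^*\sim k/\ln k$ [11, Theorem 4.1]. With constant unit durations, $\lambda^*\ge k/4$, because two consecutive time slots serve total need above $k$ and $\mathbb E[X]<2$.

**Theorem 4.3 (Variability can improve both factors).** For every $\epsilon\in(0,1)$, there are a number of servers $k$ and phase-type workloads $S\preceq S'$, with three server needs, such that
$$
\lambda^{*\prime}\ge(2-\epsilon)\lambda^*\qquad\text{and}\qquad 1+\Delta'(Y_d')\le\epsilon\,\big(1+\Delta(Y_d)\big).
$$

Now run each of these systems at the same fraction $\rho$ of its own threshold. By (1), $\lim_{\rho\to1}\mathbb E[T']/\mathbb E[T]\le\epsilon$. The more variable system carries almost twice the traffic, with an arbitrarily small fraction of the mean response time.

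Our last two results concern durations that are independent of needs. Fix $k$ and the need distribution. Let $\lambda^*_{\rm const}$ and $\lambda^*_{\exp}$ be the throughputs for $S\equiv1$ and $S\sim Exp(1)$. Given real weights $h(x)$, let $H_h(y)$ be the sum of $h(X_j)$ over the jobs in service in state $y$.

**Theorem 4.4 (Constant versus exponential durations).** Let $Y$ be the time-average state of the saturated system with $Exp(1)$ durations. Then
$$
\frac{\lambda^*_{\exp}}{\lambda^*_{\rm const}}=1-\min_h\mathbb E\big[(H_h(Y)-1)^2\big]. \tag{5}
$$
Hence $\lambda^*_{\exp}\le\lambda^*_{\rm const}$. Equality holds if and only if $\lfloor k/x\rfloor$ is the same for all needs $x$ that occur.

To interpret (5), define the work of a job to be $h(X)S$. Then $H_h$ is the rate at which work is completed, and work conservation would mean $H_h\equiv1$. The minimum measures how far FCFS is from conserving any such notion of work.

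**Theorem 4.5 (Constant durations need not be optimal).** Let $k=7$, and let needs be $1$ or $3$ with equal probability. Independently of the need, let $S=2$ with probability $\epsilon$ and $S=1$ otherwise. For all small enough $\epsilon>0$, the throughput is strictly larger than with constant duration $1+\epsilon$.

### 4.1 Example for demonstration

Let $k=2$, with needs $1$ and $2$ equally likely.

For $S\equiv1$, we have $W_x\le1$ and $\bar m_x(W_x)=0$. Formula (3) becomes
$$\beta(\lambda)=1-e^{-\lambda}(1+\lambda+\lambda^2/8),$$
so $\lambda_0\approx1.61$. The exact throughput is $\lambda^*_{\rm const}=6/5$.

For $S\sim Exp(1)$, the needs in service are $\{1,1\}$, $\{1\}$ or $\{2\}$, with probabilities $1/7$, $2/7$ and $4/7$. Thus $\lambda^*_{\exp}=8/7$. The best weights are $h(1)=2/3$ and $h(2)=1$, giving $H_h=4/3,\ 2/3,\ 1$ in the three states. The mean squared error is $1/21$, and indeed $(8/7)/(6/5)=20/21$.

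## 5. BLIS Proofs

We first evaluate $\beta$, and then prove the two halves of (4).

**Lemma 5.1.** Formula (3) holds, and $0<\beta(\lambda)<1$.

*Proof.* Classify the arrivals before time $0$ by their need $x$ and by whether they are alive at time $0$. Their ages $u$ form independent Poisson processes. The intensity is $\lambda\,\mathbb P(X=x,S>u)$ for alive jobs and $\lambda\,\mathbb P(X=x,S\le u)$ for departed jobs.

The mean number of alive need-$x$ jobs older than $u$ is $\lambda m_x(u)$. So the total need of alive jobs older than $u$ can be represented by the process $L(u)$.

No alive job is blocked exactly when $L(0)\le k$, as one sees by considering the youngest alive job. Almost surely, a departed need-$x$ job is blocked exactly when its age is below $W_x$. Given the alive jobs, the number of blocked departed jobs is therefore Poisson with mean
$$
\lambda\sum_x\int_0^{W_x}\mathbb P(X=x,S\le u)\,du=\lambda\sum_x\bar m_x(W_x).
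$$
This proves (3). Both $\{L(0)>k\}$ and $\{L(0)=0\}$ have positive probability, so $0<\beta(\lambda)<1$. ∎

Now number the arrivals after time $0$ as $1,2,\dots$, and ignore earlier arrivals. Job $j$ is blocked during $[a_j,e_j)$, where
$$
e_j=\min\Big\{t\ge a_j:\ X_j+\sum_{i<j}X_i\mathbf 1\{a_i+S_i>t\}\le k\Big\}.
$$
Let $\mathcal B_n=\bigcup_{j\le n}[a_j,e_j)$ and $\mathcal B=\bigcup_n\mathcal B_n$, and write $|\cdot|$ for length.

Since $\mathbb E[S]<\infty$, the ignored jobs have all departed by some finite time. From then on they are not blocked and do not block others. The ergodic theorem for the marked Poisson process gives
$$
\frac{|\mathcal B\cap[0,t]|}{t}\to\beta(\lambda)\quad\text{almost surely.} \tag{6}
$$

The next lemma says that the saturated system must spend at least as much time on a list as the infinite-server system spends blocked.

**Lemma 5.2.** On every sample path, $|\mathcal B_j|\le t_j$ for all $j$. Hence $\lambda^*\le\lambda/\beta(\lambda)$.

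*Proof.* We use induction on $j$, starting from $|\mathcal B_0|=0=t_0$. The step is immediate if $\mathcal B_j=\mathcal B_{j-1}$. Otherwise $e_j>a_j$, and $e_j>e_i$ for all $i<j$.

Let $A=\{i<j:a_i+S_i\ge e_j\}$. Job $j$ is blocked just before $e_j$, so $X_j+\sum_{i\in A}X_i>k$. The saturated schedule satisfies (2), so some $i\in A$ has $t_i+S_i\le t_j$.

For this $i$, we have $\mathcal B_j\subseteq\mathcal B_{i-1}\cup[a_i,e_j)$ and $e_j-a_i\le S_i$. Therefore
$$
|\mathcal B_j|\le t_{i-1}+S_i\le t_j,
$$
which completes the induction.

In particular, $|\mathcal B\cap[0,a_n)|\le t_n$. Dividing by $n$ and using (6) gives $\beta(\lambda)/\lambda\le\gamma$. ∎

For the other direction, we turn the infinite-server sample path into a legal schedule for an i.i.d. sublist.

**Lemma 5.3.** $\lambda^*\ge\lambda(1-\beta(\lambda))/(1+\beta(\lambda))$.

*Proof.* Write $\beta=\beta(\lambda)$. *Keep* job $j$ if $a_j\notin\mathcal B_{j-1}$. By PASTA and (6), the number $K(t)$ of jobs kept by time $t$ satisfies $K(t)/t\to\lambda(1-\beta)$ almost surely.

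The decision to keep $j$ depends only on arrival times and on earlier jobs. So the kept jobs form an i.i.d. list with the original workload distribution. Their saturated start times $\tilde t_n$ thus satisfy $\tilde t_n/n\to\gamma$.

Give each kept job $j$ the start time
$$
s_j=a_j+\sum_{i\le j,\ i\text{ kept}}(e_i-a_i).
$$
These times are nondecreasing. For kept jobs $i<j$, we have $s_j-s_i\ge e_j-a_i$. Hence $s_i+S_i>s_j$ implies $a_i+S_i>e_j$. By the definition of $e_j$, condition (2) holds, so $(s_j)$ is a schedule for the kept list.

The intervals $[a_i,e_i)$ of kept jobs are disjoint subsets of $\mathcal B$, and each ends by the next kept arrival. So the first $K(t)-1$ kept jobs all have $s_j\le t+|\mathcal B\cap[0,t]|$. By Lemma 3.1(1),
$$
\tilde t_{K(t)-1}\le t+|\mathcal B\cap[0,t]|.
$$
Dividing by $t$ gives $\gamma\lambda(1-\beta)\le1+\beta$. ∎

**Proof of Theorem 4.1.** The three lemmas give (3) and (4). Let $b=\sqrt2-1$, and note that $(1-b)/(1+b)=b=1/(1+\sqrt2)$.

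The set $\{\lambda:\beta(\lambda)\le b\}$ is nonempty, because $\beta(\lambda)\le\lambda/\lambda^*$. Each $\lambda$ in this set has $b\lambda\le\lambda^*$ by (4), so $b\lambda_0\le\lambda^*$. Each $\lambda>\lambda_0$ has $\lambda^*\le\lambda/b$ by (4), so $\lambda^*\le\lambda_0/b$. ∎

**Proof of Theorem 4.2.** The functions $s\mapsto(s-u)^+$ and $s\mapsto(u-s)^+$ are convex. So $m_x\le m_x'$ and $\bar m_x\le\bar m_x'$, while $m_x(0)=m_x'(0)$.

Use the same processes $\Pi_x$ for both workloads. Then $L(0)=L'(0)$ and $L\le L'$, so $W_x\le W_x'$. Since $\bar m_x$ is nondecreasing, $\bar m_x(W_x)\le\bar m'_x(W_x')$. Formula (3) now gives $\beta\le\beta'$, and hence $\lambda_0'\le\lambda_0$. Applying Theorem 4.1 to each workload,
$$
\lambda^{*\prime}\le(1+\sqrt2)\lambda_0'\le(1+\sqrt2)\lambda_0\le(1+\sqrt2)^2\lambda^*.\qquad∎
$$

## 6. Proof that Variability Can Help

### 6.1 Reduction to finite lists

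We express both quantities in (1) through makespans. Write $\operatorname{sd}$ for standard deviation.

**Lemma 6.1.** For positive phase-type durations, $\operatorname{Var}(M_n)/n$ converges to a limit $\sigma^2$, and
$$
1+\Delta(Y_d)=\tfrac12\big(1+\sigma^2/\gamma^2\big).
$$

**Lemma 6.2.** If $\mathbb E[S^4]<\infty$, then $\operatorname{sd}(M_n)/\sqrt n$ converges along powers of $2$ to a limit $\sigma$. Moreover:

1. If $S\le d$ and $n$ is a power of $2$, then
$$|\gamma-\mathbb E[M_n]/n|\le d/n,\qquad |\sigma-\operatorname{sd}(M_n)/\sqrt n|\le3d/\sqrt n.$$
2. If $S^{(r)}\to S$ in $L^4$, with the same need $X$, then $\gamma^{(r)}\to\gamma$ and $\sigma^{(r)}\to\sigma$.

*Proofs deferred to Appendix A.*

### 6.2 The construction

Fix $\theta\in(0,1)$ and an odd integer $D\ge3$. Let $c$ be a large power of $2$, and let $k=3c$.

| Class | Need | Probability | Duration $S$ | Duration $S'$ |
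|---|---|---|---|---|
| narrow | $1$ | $c^{-3}$ | $1/c$ | $D$ with probability $1/(cD)$, else $0$ |
| slow | $2c$ | $\theta c^{-5}$ | $1$ | $1$ |
| gate | $2c+1$ | the rest | $0$ | $0$ |

By Jensen's inequality, $S\preceq S'$. Call a narrow job *long* if it has duration $D$.

A gate can start only when no slow job and at most $c-1$ narrow jobs are in service. Gates are frequent, so each slow job stops the line. Under $S$, the narrow jobs in service then finish almost at once, and the two kinds of work are served in turn. Under $S'$, narrow work is concentrated in long jobs, which keep running while the line is stopped. The two kinds of work are then served together.

To make this precise, fix a power of two $\ell\ge D$. Let $M$ and $M'$ be the makespans of the first $\ell c^5$ jobs under the two workloads.

Let $\Pi$ be a Poisson process of rate $\theta$ on $[0,\infty)$. For $\alpha\ge1$, define
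$$
Z_\alpha=\max_{P\subseteq\Pi\cap[0,\ell]}\Big(\alpha|P|+D\sum_{g}\lfloor g/D\rfloor\Big).
$$
Here $|P|$ is the number of points of $P$, and $g$ runs over the gaps between consecutive points of $P\cup\{0,\ell\}$.

**Lemma 6.3.** As $c\to\infty$, we have $M\Rightarrow\ell+\mathrm{Poisson}(\theta\ell)$ and $M'\Rightarrow Z_1+D$. The means and variances converge as well.

*Proof.* Two non-gate jobs are adjacent with probability at most $\ell c^5(2c^{-3})^2\to0$. Outside this event, each non-gate job starts together with the gate before it, or at time $0$ if it is first in the list.

*The workload $S$.* Let $N_s$ and $N_n$ count the slow and narrow jobs. When a slow job ends, all earlier jobs have ended. If $m$ narrow jobs come before the next slow job, they run in batches of $c$, and that slow job starts $\lfloor m/c\rfloor/c$ later. Hence
$$
|M-N_s-N_n/c^2|\le(N_s+1)/c .
$$
Since $N_s\Rightarrow\mathrm{Poisson}(\theta\ell)$ and $N_n/c^2\to\ell$ in probability, the first limit follows.

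*The workload $S'$.* Narrow jobs of duration zero affect no other job. Let $u_1,\dots,u_m$ be the start times of the long jobs. Let $b_i$ count the slow jobs between long jobs $i-1$ and $i$.

The gate after long job $i-1$ waits for long job $i-c$ to end. The $b_i$ slow jobs then run one at a time. So
$$
u_i=\max(u_{i-1},\,u_{i-c}+D)+b_i,
$$
where $u_0=0$ and the second argument is omitted for $i\le c$.

Thus $u_m$ is the best reward of a path from $1$ to $m$ with steps of size $1$ or $c$. The path earns $b_i$ at each index it visits, and $D$ for each step of size $c$. For a slow job $z$, let $i(z)$ be the index whose $b_i$ counts it. With probability tending to one, no slow job follows the last long job. In that case $M'=u_m+D$, and
$$
u_m=\max_P\Big(|P|+D\sum_g\lfloor g/c\rfloor\Big),
$$
where $P$ is a set of slow jobs and $g$ runs over the gaps of $i(P)\cup\{1,m\}$.

Give job $j$ the position $j/c^5$. The positions of the slow jobs converge in law to $\Pi\cap[0,\ell]$. The number of long jobs up to position $z$, divided by $c$, converges to $z/D$ uniformly in probability. Almost surely, no two points of $(\Pi\cap[0,\ell])\cup\{0,\ell\}$ differ by a multiple of $D$. So the floors converge, and $u_m\Rightarrow Z_1$.

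*Moments.* In either workload, let $N$ count the narrow jobs of positive duration, and let $d$ be that duration. Cut the list into single slow jobs and slow-free pieces that each contain at most $c-1$ of these narrow jobs. Each piece has makespan at most $d$. By Lemma 3.1(3), the makespan is at most
$$N_s+d\big(N_s+1+N/(c-1)\big).$$
All moments of this quantity are bounded in $c$, so the first two moments converge. ∎

**Lemma 6.4.** There is a constant $C_\theta$, depending only on $\theta$, such that
$$
\ell-D\le\mathbb E[Z_1]\le\ell+C_\theta\,\ell/\sqrt D,\qquad \operatorname{Var}(Z_1)\le C_\theta\big(\ell/\sqrt D+D\big).
$$

*Proof.* Taking $P=\emptyset$ gives $Z_1\ge\ell-D$.

Fix $\alpha\in(1,1/\theta)$. For integers $i\ge0$, let
$$
\eta_i=\sup_{t\ge i}\big(\alpha\,\Pi([i,t])-(t-i)\big).
$$
Each $\eta_i$ has the law of the stationary work in an M/D/1 queue with load $\alpha\theta<1$. So $\mathbb E[\eta_0^2]<\infty$.

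Given $P$, remove $\lfloor g/D\rfloor$ disjoint open intervals of length $D$ from each gap $g$. What remains of $[0,\ell]$ is a family of closed intervals $J$, possibly single points. They cover $P$, and their left endpoints are at least $D$ apart. The value of $P$ is at most
$$\ell+\sum_J\big(\alpha\,\Pi(J)-|J|\big).$$

If the left endpoint of $J$ lies in $[i,i+1)$, its term is at most $1+\eta_i$. Each cell $[rD,(r+1)D)$ contains at most one left endpoint, and at most $2\ell/D$ cells meet $[0,\ell]$. Therefore
$$
\mathbb E[Z_\alpha]\le\ell+\frac{2\ell}{D}\Big(1+\mathbb E\max_{0\le i<D}\eta_i\Big)\le\ell+\frac{2\ell}{D}\Big(1+\sqrt{D\,\mathbb E[\eta_0^2]}\Big). \tag{7}
$$
Since $Z_1\le Z_\alpha$, this bounds the mean.

For the variance, the Poincaré inequality and the Mecke equation for Poisson processes [18, Theorems 18.7 and 4.1] give
$$
\operatorname{Var}(Z_1)\le\mathbb E\sum_{z\in\Pi}\big(Z_1(\Pi)-Z_1(\Pi\setminus\{z\})\big)^2 .
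$$
Let $P^*$ attain $Z_1$. Deleting a point outside $P^*$ leaves $Z_1$ unchanged. Deleting a point of $P^*$ lowers $Z_1$ by at most $1$, because merging two gaps cannot reduce the sum of floors. So $\operatorname{Var}(Z_1)\le\mathbb E|P^*|$.

Finally, $(\alpha-1)|P^*|\le Z_\alpha-Z_1\le Z_\alpha-\ell+D$, and (7) applies again. ∎

### 6.3 Proof of Theorem 4.3

Apply Lemma 6.2(1) with $n=\ell c^5$ and $d=D$. Let $c\to\infty$ and then $\ell\to\infty$. Lemmas 6.3 and 6.4 give
$$
c^5\gamma\to1+\theta,\qquad c^5\sigma^2\to\theta,
$$
$$
1\le\liminf c^5\gamma'\le\limsup c^5\gamma'\le1+\frac{C_\theta}{\sqrt D},\qquad\limsup c^5\sigma'^2\le\frac{C_\theta}{\sqrt D}.
$$
It follows that
$$
\liminf_{c\to\infty}\frac{\gamma}{\gamma'}\ge\frac{1+\theta}{1+C_\theta/\sqrt D},\qquad
\limsup_{c\to\infty}\frac{1+\sigma'^2/\gamma'^2}{1+\sigma^2/\gamma^2}\le\frac{(1+\theta)^2}{\theta}\cdot\frac{C_\theta}{\sqrt D}.
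$$
Choose $\theta$ near $1$, then $D$ large, then $c$ large. The first ratio then exceeds $2-\epsilon$, and the second is below $\epsilon$.

It remains to make the durations phase-type. Let $E_r$ be an independent Erlang-$r$ variable with mean $1$. Replace $S$ by $(S+1/r)E_r$ and $S'$ by $(S'+1/r)E_r$. These are finite mixtures of Erlang distributions, and conditioning on $E_r$ shows that they remain ordered by $\preceq$.

They converge to $S$ and $S'$ in $L^4$. By Lemma 6.2(2), both strict inequalities persist for large $r$. By Lemma 6.1, the second ratio is then $(1+\Delta'(Y_d'))/(1+\Delta(Y_d))$. ∎

## 7. Proofs for Durations Independent of Needs

The idea behind Theorem 4.4 is that the best weights for the exponential system come from the stationary law of the constant-duration system.

With $S\equiv1$, jobs run in unit time slots. After each job starts, let $U$ be the number of servers taken in the current slot. A new job of need $X$ moves $U$ to $U+X$ if $U+X\le k$. Otherwise it opens a new slot and moves $U$ to $X$.

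This chain has one recurrent class, since a run of need-$x$ jobs leads to state $x$. With $U$ stationary, define
$$
\phi(b)=\mathbb P(U+b>k).
$$
A job opens a new slot with probability $\mathbb E[\phi(X)]$, so
$$
1/\lambda^*_{\rm const}=\mathbb E[\phi(X)]. \tag{8}
$$

Let $X_1,X_2,\dots$ be i.i.d. needs, and let $N=\max\{n:X_1+\dots+X_n\le k\}$. For this list, write $H_h=\sum_{j\le N}h(X_j)$.

**Lemma 7.1.** $\mathbb E[H_\phi\mid X_1]=1$.

*Proof.* Fix $1\le b\le k$. By stationarity, $\phi(b)$ is also the probability that the *next* state exceeds $k-b$.

Condition on the next need $X$. If $X>k-b$, the event is certain. Otherwise it occurs exactly when $k-b<U+X\le k$. So
$$
\phi(b)=\mathbb P(b+X>k)+\mathbb E[\phi(b+X)-\phi(X);\ b+X\le k]. \tag{9}
$$
Equivalently, $\psi=1-\phi$ solves
$$\psi(b)=\mathbb E[\phi(X)+\psi(b+X);\ b+X\le k].$$
This recursion has a unique solution, by downward induction on $b$. It is also satisfied by the expected $\phi$-weight of the fresh jobs that fit, in order, on top of $b$ busy servers. That expected weight is therefore $1-\phi(b)$. Take $b=X_1$ and add $\phi(X_1)$. ∎

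**Proof of Theorem 4.4.** We use the known product form of the exponential system [4, 5, 6], which has a short derivation. A completion deletes a uniformly random one of the first $N$ jobs. Given $N$ and the rest of the list, those jobs are exchangeable. So the deletion has the same effect in law as deleting $X_1$, and the i.i.d. law is stationary at completions.

The mean holding time of a state is $1/N$. Hence, for any function $f$ of the state,
$$
\mathbb E[f(Y)]=\lambda^*_{\exp}\,\mathbb E\big[f(X_1,\dots,X_k)/N\big].
$$
By exchangeability and Lemma 7.1, every $h$ satisfies
$$
\mathbb E\big[H_h(Y)\,(H_\phi(Y)-1)\big]=\lambda^*_{\exp}\,\mathbb E\big[h(X_1)(H_\phi-1)\big]=0 .
$$
These are the normal equations of the least-squares problem in (5), so $\phi$ is a minimizer. Using them with $h=\phi$, and then (8), the minimum equals
$$
\mathbb E[1-H_\phi(Y)]=1-\lambda^*_{\exp}\,\mathbb E[\phi(X_1)]=1-\lambda^*_{\exp}/\lambda^*_{\rm const}.
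$$

We turn to the equality case. If $\lfloor k/x\rfloor=m$ for all needs, then $N\equiv m$, and $h\equiv1/m$ gives zero error.

Conversely, suppose $H_h\equiv1$. Constant lists force $h(x)=1/\lfloor k/x\rfloor$. Suppose needs $a<b$ had $\lfloor k/a\rfloor>\lfloor k/b\rfloor=m$. The list $(a,b,b,\dots)$ would have $H_h=h(a)+(m-1)/m<1$ or $H_h=h(a)+1>1$, a contradiction. ∎

Theorem 4.5 follows from a perturbation of the same slot chain. *Its proof is deferred to Appendix B.*

## 8. Extensions of BLIS: General packing constraints

Suppose jobs belong to finitely many classes $x$. A set of jobs *fits* if its vector of class counts lies in a given finite set $\mathcal F$. Assume that a single job always fits, and that every subset of a fitting set fits. This includes pooled resources of several kinds, such as cores, memory and accelerators.

Define schedules, the saturated throughput $\lambda^*$ and blocking as before, with "total need at most $k$" replaced by "fits". Let $L(u)$ be the vector with entries $\Pi_x(\lambda m_x(u))$. Let $W_x$ be the infimum of the $u$ for which $L(u)$ fits together with one class-$x$ job. In (3), replace $L(0)\le k$ by $L(0)\in\mathcal F$.

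Lemma 3.1 and Section 5 use only the two assumptions above, and finiteness of $\mathcal F$ gives $\gamma>0$. So Theorems 4.1 and 4.2 hold in this setting with the same constants, however many resource types there are.

## 9. Conclusion

The two quantities in the RESET formula respond differently to variable durations. The relative-completions factor can improve without bound. The throughput can nearly double, but can never grow by more than a factor $3+2\sqrt2$. The reason is that $\lambda^*$ stays within a constant factor of an infinite-server quantity that does respect the convex order.

The exact value of the largest throughput gain remains open. We conjecture that it is $2$.

## Appendix A. Makespan lemmas

**Proof of Lemma 3.1.**

(1) Suppose $t_i\le s_i$ for all $i<j$. Then $s_j\ge t_{j-1}$, and any $i<j$ with $t_i+S_i>s_j$ also has $s_i+S_i>s_j$. So the saturated system can start job $j$ by time $s_j$.

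(2) Shortening a job preserves every schedule. If job $j$ is lengthened by $\delta$, delaying all later jobs by $\delta$ gives a schedule. Now apply (1).

(3) For the upper bound, start the schedule of $B$ at time $M(A)$. For the lower bound, the last job of $A$ starts no earlier than $M(A)-R$. The jobs of $B$ start no earlier than that job, and their start times form a shifted schedule for $B$. Now apply (1). ∎

**Proof of Lemma 6.2.** Let $R_n=\|\max_{j\le n}S_j\|_2$, so that $R_n\le n^{1/4}\|S\|_4$. By Lemma 3.1(3), $M_{2n}$ is within $R_n$ in $L^2$ of a sum of two independent copies of $M_n$. Hence
$$
\Big|\frac{\mathbb E M_{2n}}{2n}-\frac{\mathbb E M_n}{n}\Big|\le\frac{R_n}{2n},\qquad
\Big|\frac{\operatorname{sd}(M_{2n})}{\sqrt{2n}}-\frac{\operatorname{sd}(M_n)}{\sqrt n}\Big|\le\frac{R_n}{\sqrt{2n}} .
$$
Sum over $n,2n,4n,\dots$. This shows that $\sigma$ exists, and that
$$
\big|\sigma-\operatorname{sd}(M_n)/\sqrt n\big|\le5\|S\|_4\,n^{-1/4}. \tag{10}
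$$
Using $R_n\le d$ in the same sums gives part 1.

For part 2, Lemma 3.1(2) gives $|\gamma^{(r)}-\gamma|\le\mathbb E|S^{(r)}-S|$. It also gives $M_n^{(r)}\to M_n$ in $L^2$ for each fixed $n$. The bound (10) is uniform in $r$, so $\sigma^{(r)}\to\sigma$. ∎

**Proof of Lemma 6.1.** Let $\mu_{y,y',a}$ be the rate of transitions from $y$ to $y'$ with $a\in\{0,1\}$ completions. By definition $\mathbb E[\Delta(Y)]=0$, and [1, Appendix D] shows that
$$
\sum_{y',a}\mu_{y,y',a}\big(a+\Delta(y')-\Delta(y)\big)=\lambda^*,\qquad \mathbb E[\mu_{Y,y',1}]=\lambda^*\,\mathbb P(Y_d=y').
$$
So $\mathcal M(t)=C(t)+\Delta(Y(t))-\Delta(Y(0))-\lambda^*t$ is a martingale. Its predictable quadratic variation is $\int_0^tq(Y(s))\,ds$, where
$$q(y)=\sum_{y',a}\mu_{y,y',a}\big(a+\Delta(y')-\Delta(y)\big)^2.$$
Expand the square as
$$
a+2a\Delta(y')+\big(\Delta(y')^2-\Delta(y)^2\big)-2\Delta(y)\big(a+\Delta(y')-\Delta(y)\big).
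$$
In steady state the four terms contribute $\lambda^*$, $2\lambda^*\Delta(Y_d)$, $0$ and $0$. Hence $\mathbb E[q(Y)]=\lambda^*(1+2\Delta(Y_d))$.

Let $\tau_n$ be the time of the $n$th completion. Since $t_n\le\tau_n\le M_n$, we have $\tau_n/n\to\gamma$ almost surely and in $L^1$. Optional stopping and the ergodic theorem give
$$
\frac{\operatorname{Var}\mathcal M(\tau_n)}{n}\to\gamma\,\mathbb E[q(Y)]=1+2\Delta(Y_d).
$$
Now $\mathcal M(\tau_n)=n-\lambda^*\tau_n+O(1)$, and $\|M_n-\tau_n\|_2\le R_n=o(\sqrt n)$. Therefore $\operatorname{Var}(M_n)/n\to\gamma^2(1+2\Delta(Y_d))$. ∎

## Appendix B. Proof of Theorem 4.5

All start times are integers. After each job starts, record $(b,b')$. Here $b$ is the number of servers taken in the current slot, and $b'$ is the number already committed to the next slot.

This is a finite Markov chain. Charge each transition the amount by which it advances the start time, so that the average cost is $\gamma_\epsilon$. The charge does not depend on the new job's duration.

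**The unperturbed chain.** At $\epsilon=0$ there is one recurrent class, on which $b'=0$ and $b$ follows the slot chain of Section 7. The balance equations give
$$
418\,\big(\pi(1),\dots,\pi(7)\big)=(36,18,104,70,44,74,72).
$$
Hence
$$
418\,\big(\phi(1),\dots,\phi(6)\big)=(72,146,190,260,364,382),\qquad\gamma_0=131/418 .
$$

Let $V$ be the relative value function at $\epsilon=0$. That is, from every state, the expected charge plus the expected change in $V$ equals $\gamma_0$. By (8) and (9), we may take $V(b,0)=\phi(b)$.

Let $x\in\{1,3\}$. The chains started from $(b,x)$ and $(b,0)$ incur the same charges up to and including the job that opens the next slot. Call its need $\tilde X$. Since $x+\tilde X\le7$, the two chains are then in states $(x+\tilde X,0)$ and $(\tilde X,0)$. So
$$
V(b,x)-V(b,0)=\mathbb E_b\big[\phi(x+\tilde X)-\phi(\tilde X)\big].
$$

**The perturbation.** Average the charge plus the change in $V$ over a stationary law $\pi_\epsilon$ of the perturbed chain. This gives
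$$
\gamma_\epsilon=\gamma_0+\epsilon\,\mathbb E_{\pi_\epsilon}\big[V(\text{next state if }S=2)-V(\text{next state if }S=1)\big].
$$
The stationary law at $\epsilon=0$ is unique, so $\pi_\epsilon$ converges to it. Therefore $\gamma_\epsilon=\gamma_0+\epsilon\kappa+o(\epsilon)$, where
$$\kappa=\mathbb E[\phi(X+\tilde X)-\phi(\tilde X)].$$
Here $X$ is the need of a job in the stationary slot chain, and $\tilde X$ is the need of the job that opens the following slot.

**Computing $\kappa$.** We have $\tilde X=1$ exactly when the slot fills completely and the next job has need $1$.

Let $r(n)$ be the probability that the partial sums of the needs hit $n$. For $n=0,\dots,6$, its values are
$$1,\ \tfrac12,\ \tfrac14,\ \tfrac58,\ \tfrac9{16},\ \tfrac{13}{32},\ \tfrac{33}{64}.$$
Given $X=x$, the job's slot fills completely with probability
$$
f_x=\sum_{b\le7-x}\pi(b)\,r(7-x-b)+\phi(x)\,r(7-x).
$$
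This gives exactly $418f_1=240.375$ and $418f_3=255.875$.

For $(x,\tilde x)=(1,1),(1,3),(3,1),(3,3)$, the quantity $418(\phi(x+\tilde x)-\phi(\tilde x))$ equals $74,\ 70,\ 188,\ 192$. Since $\mathbb P(\tilde X=1\mid X=x)=f_x/2$,
$$
418\,\kappa=\tfrac12(70+2f_1)+\tfrac12(192-2f_3)=131+f_1-f_3<131 .
$$
So $\kappa<\gamma_0$, and $\gamma_\epsilon<(1+\epsilon)\gamma_0$ for small $\epsilon>0$. The right side is the reciprocal of the throughput with constant duration $1+\epsilon$. ∎
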